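# The Modified Symmetric Rank-one Method Can Restart Forever and Converge Only Linearly

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified symmetric rank-one (SR1) method of Modarres, Hassan and Leong restarts from a scaled identity whenever a sign test on the update denominator fails. We ask whether these restarts eventually stop. Suppose that the tolerance in the small denominator test is at most $0.02$. In every dimension $n\ge3$ we construct an open set of matrices, with condition numbers as close to one as desired, that has the following property. If a function with locally Lipschitz Hessian has one of these matrices as its Hessian at a minimizer, then from an open set of starting points the method restarts at every third step and converges only linearly. This disproves the multistep superlinear rate stated for the method. In the plane, with unit steps and the sign test alone, the method terminates for almost every strictly convex quadratic and starting point. With exact line searches, it can need order $\kappa\log(1/\epsilon)$ steps on open sets of four-dimensional quadratics with condition number below $\kappa$, even if it restarts only when descent is lost.

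**Keywords:** Unconstrained minimization, Symmetric rank-one update, Restart, Modified secant equation, Rate of convergence.

## 1. Introduction

Let $f$ be twice continuously differentiable, and consider the problem

$$\min_{x\in\mathbb R^n} f(x).\tag{1}$$

A quasi-Newton method for eq.(1) moves from $x_k$ along $-H_kg_k$, where $g_k=\nabla f(x_k)$ and $B_k=H_k^{-1}$ approximates the Hessian. The matrix is then revised using $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Wei et al. (2006) brought function values into this revision. Modarres et al. (2010) use a variant of their idea, in which $y_k$ is replaced by

$$\tilde y_k=y_k+\frac{|\psi_k|}{s_k^Ts_k}s_k,\qquad \psi_k=2\big(f(x_k)-f(x_{k+1})\big)+(g_{k+1}+g_k)^Ts_k.\tag{2}$$

The SR1 update has a strong local theory. Conn et al. (1991) proved convergence of its matrices when the steps are uniformly linearly independent and the denominators are safeguarded. Khalfan et al. (1993) replaced independence by positive definiteness and boundedness of the matrices, and obtained $(n+1)$-step superlinear and $2n$-step quadratic convergence. Ye et al. (2021) gave explicit superlinear rates for SR1 with a correction strategy.

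Since the update can lose positive definiteness, Leong and Hassan (2009) proposed restarting it from a multiple of the identity, chosen by a measure of the kind studied by Wolkowicz (1994). The +MSR1 Algorithm of Modarres et al. (2010) combines such a restart with eq.(2). Their Theorem 1 states that, for every $p\ge n+1$ and all large $k$,

$$\|x_{k+p}-x_*\|\le \text{const}\cdot\|x_k-x_*\|^{p/n}.\tag{3}$$

Their argument carries old secant equations through consecutive updates, but a restart erases these equations. It is therefore natural to ask whether the restarts stop, and what the rate is if they do not.

We show that they need not stop, and that eq.(3) fails on open sets of problems in every dimension $n\ge3$ (Theorem 1). The failure occurs with unit steps, positive definite matrices close to the identity, and safeguarded denominators. It also occurs for a whole class of restart scales. On quadratics with unit steps and the sign test alone, three is the least dimension in which the restarts can persist on a set of positive measure (Theorem 2). With exact line searches, sharper restart tests do not help, and the iteration count can have the same order as for steepest descent (Theorem 3). We know of no earlier lower bounds for these restarted methods.

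Several of our tools come from earlier work. The alternation between two gradient directions goes back to Akaike (1959) and Forsythe (1968). The relation between quasi-Newton methods with exact line searches and conjugate gradients is classical (Dixon, 1972; Forsgren and Odland, 2018). The matrices in our Lemma 1 are Gauss–Radau modifications of Lanczos matrices, as used by Frommer et al. (2017). The closest result in spirit is that of Li et al. (2026). They gave a computer-assisted proof that the Barzilai–Borwein method is not superlinear on an open set of quadratics for $n\ge4$. Like them, we translate the spectrum and pass to higher dimensions by adding eigenvalues whose components are damped. Our cycle is different, and it can be verified by hand.

Section 2 states the algorithm. Section 3 proves the main theorem, and Section 4 proves the two further results on quadratics.

## 2. Description of algorithm

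Norms are Euclidean or spectral unless marked otherwise.

### Modified SR1 Algorithm (+MSR1)

*Step 0.* Choose $x_0$ and constants $0<\delta_1<\delta_2<1$, $\delta_1<\frac12$, $r\in(0,1)$, $L>1$. Set $H_0=I$ and $k=0$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Set $s_k=-\alpha_kH_kg_k$ and $x_{k+1}=x_k+s_k$, where $\alpha_k>0$ is such that

$$f(x_{k+1})\le f(x_k)+\delta_1g_k^Ts_k,\tag{4}$$

$$g_{k+1}^Ts_k\ge\delta_2g_k^Ts_k.\tag{5}$$

The value $\alpha_k=1$ is taken whenever it is acceptable.

*Step 3.* Compute $y_k$ and $\tilde y_k$. If any one of

$$s_k^Ty_k-y_k^TH_ky_k<0,\tag{6}$$

$$|\tilde y_k^T(s_k-H_k\tilde y_k)|<r\|\tilde y_k\|\,\|s_k-H_k\tilde y_k\|,\tag{7}$$

$$\|H_k\|_\infty>L\tag{8}$$

holds, *restart* by setting $H_{k+1}=\lambda_kI$, where

$$\lambda_k=\frac{s_k^Ts_k}{\tilde y_k^Ts_k}-\left\{\frac{(s_k^Ts_k)^2}{(\tilde y_k^Ts_k)^2}-\frac{s_k^Ts_k}{\tilde y_k^T\tilde y_k}\right\}^{1/2}.\tag{9}$$

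*Step 4.* If there was no restart, set

$$H_{k+1}=H_k+\frac{(s_k-H_k\tilde y_k)(s_k-H_k\tilde y_k)^T}{(s_k-H_k\tilde y_k)^T\tilde y_k}.\tag{10}$$

*Step 5.* Increase $k$ by one and return to Step 1.

**Remark 1** We have set the stopping tolerance to zero in order to study rates. Modarres et al. prescribe a scaled negative gradient as the direction after a restart, so we read the restart as replacing the update. We do not treat the variant that updates $\lambda_kI$ before using it.

**Remark 2** Let $\theta_k$ be the angle between $s_k$ and $\tilde y_k$. Then eq.(9) is the case $h(t)=1+t$ of

$$\frac1{\lambda_k}=\frac{\tilde y_k^T\tilde y_k}{s_k^T\tilde y_k}\,h(\sin\theta_k).\tag{11}$$

We call $h$ *admissible* if it is positive and continuously differentiable on $[0,1)$, with $h(0)=1$ and $c:=h'(0)>0$. Such a scale is exact when $\tilde y_k$ is parallel to $s_k$. For small positive angles, it makes the denominator of the SR1 update of $\lambda_kI$ positive. In Section 3 we allow every admissible $h$.

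## 3. Convergence Rate of +MSR1 Algorithm

We make the following assumptions on the objective function.

- (i) $\nabla f(x_*)=0$, and $\nabla^2f(x_*)$ is positive definite.
- (ii) $\nabla^2f$ is Lipschitz continuous near $x_*$.

We begin with a quadratic on $\mathbb R^N$ with positive definite Hessian $A$. In this case $\psi_k=0$ and $\tilde y_k=y_k=As_k$. Let $v_0,\dots,v_{N-1}$ be an orthonormal basis such that

$$Av_j=b_jv_{j-1}+a_jv_j+b_{j+1}v_{j+1},\qquad b_0=b_N=0,\quad b_1,\dots,b_{N-1}>0.\tag{12}$$

Suppose that $A$ has distinct eigenvalues and that $g_0$ has a nonzero component along each eigenvector. Then the Lanczos process gives such a basis with $v_0=g_0/\|g_0\|$, and the basis depends continuously on $(A,g_0)$. The reversed basis $v_{N-1},\dots,v_0$ also has the form in eq.(12).

Put $V_k=\operatorname{span}(v_0,\dots,v_k)$ and $V_{-1}=\{0\}$. For a number $\mu$, define the *pivots* $d_j$ and the vectors $u_j$ by

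$$d_0=\mu-a_0,\quad d_j=\mu-a_j-\frac{b_j^2}{d_{j-1}},\qquad u_0=v_0,\quad u_{j+1}=d_jv_j-b_{j+1}v_{j+1}.\tag{13}$$

When all the pivots are nonzero, put

$$B_k=\mu I-\sum_{j<k}\frac{u_{j+1}u_{j+1}^T}{d_j},\qquad 0\le k\le N.\tag{14}$$

The first lemma describes the iteration between two restarts.

**Lemma 1** Let $g_0$ be a nonzero multiple of $v_0$, let $H_0=\mu^{-1}I$, and suppose that the pivots are nonzero. Let $k<N$. Assume that $B_0,\dots,B_k$ are positive definite and that there is no restart before step $k$. Assume also that the steps are either all unit steps or all exact line search steps. Then $H_k=B_k^{-1}$, $s_k\in V_k$, and $\sigma_k:=v_k^Ts_k\ne0$. Moreover $s_k-H_ky_k=\sigma_kH_ku_{k+1}$ and

$$s_k^Ty_k-y_k^TH_ky_k=\sigma_k^2\big(d_k-u_{k+1}^TH_ku_{k+1}\big)=\sigma_k^2d_k\frac{\det B_{k+1}}{\det B_k}.\tag{15}$$

If this number is nonzero, eq.(10) gives $B_{k+1}^{-1}$. With unit steps, $g_{k+1}=-\sigma_ku_{k+1}$. With exact steps, $As_k\perp V_{k-1}$ and $g_{k+1}=\sigma_kb_{k+1}v_{k+1}$.

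**Proof 1** Comparing entries gives $\mu I-A=\sum_{j<N}u_{j+1}u_{j+1}^T/d_j$. Hence $B_k-A$ is the sum of the terms with $j\ge k$, and

$$(B_k-A)v_j=0\quad(j<k),\qquad (B_k-A)v_k=u_{k+1}.\tag{16}$$

By eq.(14), $B_k$ leaves $V_k$ invariant and equals $\mu I$ on $V_k^\perp$.

We use induction on $k$, so we may assume that $H_k=B_k^{-1}$ and $g_k\in V_k$. Then $s_k\in V_k$. Suppose that $s_k\in V_{k-1}$. Then $g_k$ is a multiple of $B_ks_k=As_k$. Since $g_k-g_0\in AV_{k-1}$, it follows that $v_0=Az$ for some nonzero $z\in V_{k-1}$. If $j$ is the last index with $v_j^Tz\ne0$, then $v_{j+1}^TAz\ne0$, a contradiction. Thus $\sigma_k\ne0$.

Now eq.(16) gives $y_k=B_ks_k-\sigma_ku_{k+1}$, and $u_{k+1}^Ts_k=\sigma_kd_k$. These identities give the formula for $s_k-H_ky_k$ and the first equality in eq.(15). The second equality and the statement about eq.(10) follow from the determinant and inverse formulas for the rank-one change $B_{k+1}=B_k-u_{k+1}u_{k+1}^T/d_k$.

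For a unit step, $g_{k+1}=(A-B_k)s_k=-\sigma_ku_{k+1}$. For exact steps, $g_k$ is a multiple of $v_k$ by induction, so $v_j^TAs_k=v_j^TB_ks_k=0$ for $j<k$. Hence $g_{k+1}=g_k+As_k$ lies in the span of $v_k$ and $v_{k+1}$. The condition $g_{k+1}^Ts_k=0$ removes its $v_k$ component. $\square$

Suppose that the steps are unit steps and that the first restart occurs at step $N-1$. Then $g_N$ is a multiple of $v_{N-1}$, *whatever the value of $\mu$*, and Lemma 1 applies again with the basis reversed. If the next restart also occurs after $N$ steps, the gradient returns to the line through $g_0$. Only the restart scale can change over such a pair of cycles, so it is enough to study a map of one variable.

We first construct an attracting fixed point for a limiting form of this map. Let $v_0,v_1,v_2$ be the coordinate vectors of $\mathbb R^3$, and put

$$T=\begin{pmatrix}a_0&b&0\\ b&0&1\\ 0&1&a_2\end{pmatrix},\quad b>0,\qquad M(u)=\frac{u^TTu}{u^Tu},\qquad S(u)=\frac{\|Tu-M(u)u\|}{\|u\|}.$$

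Define $d_j(m)$ and $u_j(m)$ by eq.(13), with $T$ and $m$ in place of $A$ and $\mu$. Let $\hat d_j(m)$ and $\hat u_j(m)$ be the same quantities for the reversed basis. Put

$$\phi(m)=M(u_2(m))+cS(u_2(m)),\qquad \hat\phi(m)=M(\hat u_2(m))+cS(\hat u_2(m)).$$

**Lemma 2** For every $c>0$ there are a matrix $T$ of this form and numbers $m_*,\hat m_*$ such that

$$\phi(m_*)=\hat m_*,\qquad \hat\phi(\hat m_*)=m_*,\qquad \phi'(m_*)=0,$$

and both triples $d_j(m_*)$ and $\hat d_j(\hat m_*)$ have signs $(+,+,-)$. At these values, the six numbers $|\cos\angle(u_j,u_{j+1})|$ and $|\cos\angle(\hat u_j,\hat u_{j+1})|$, $j=0,1,2$, exceed some $r_0>0$. For $c=1$ one may take $r_0=0.02$.

**Proof 2** Write $p=d_1(m)$ and $q=\hat d_1(\hat m)/b$. Then $u_2=pv_1-v_2$ and $\hat u_2=b(qv_1-v_0)$. Direct computation gives $\phi(m)=F(p)$ and $\hat\phi(\hat m)=\hat F(q;a_0)$, where

$$F(p)=\frac{a_2-2p+c\sqrt{b^2p^2(1+p^2)+(1+a_2p-p^2)^2}}{1+p^2},$$

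$$\hat F(q;a_0)=\frac{a_0-2bq+c\sqrt{q^2(1+q^2)+(b+a_0q-bq^2)^2}}{1+q^2}.$$

Neither $F$ nor $\hat d_0,\hat d_1$ involves $a_0$. We can therefore first choose $a_2$, $b$ and a critical point $p>0$ of $F$, and put $\hat m_*=F(p)$. This fixes

$$\hat d_0=\hat m_*-a_2,\qquad q=\frac1b\Big(\hat m_*-\frac1{\hat d_0}\Big).$$

For $m>p$, the choice $a_0=a_0(m):=m-b^2/(m-p)$ gives $d_0=b^2/(m-p)>0$ and $d_1=p$. It remains to find a solution $m_*>p$ of $\hat F(q;a_0(m))=m$ and to check that

$$\hat d_0>0,\qquad q>0,\qquad \hat m_*<m_*<a_2+1/p.\tag{17}$$

Indeed, the last inequality says that $d_2<0$. Then $m_*I-T$ has a negative eigenvalue. So does $\hat m_*I-T$, and this forces $\hat d_2<0$. With $T$ now fixed, the chain rule gives $\phi'(m_*)=0$. The six cosines are nonzero because the pivots are nonzero.

*General $c$.* Take $a_2=1/c$ and let $b\to\infty$. Uniformly for $0\le\xi\le2/c$,

$$F(\xi/b^2)=c+\frac1c+\frac{c\xi^2/2-\xi}{b^2}+O(b^{-4}).$$

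For large $b$, the minimum of $F$ on $[0,2/(cb^2)]$ is therefore attained at an interior point $p$. For this point, $\hat m_*\to c+1/c$, $\hat d_0\to c$ and $bq\to c$. Put $m=zb$ with $1/(2c)\le z\le2/c$. Then $a_0(m)/b\to z-1/z$, and

$$\frac{\hat F(q;a_0(m))-m}{b}\to c-\frac1z.$$

The limit has opposite signs at the two endpoints. For large $b$ there is thus a root $m_*\in(b/(2c),2b/c)$. Since $1/p>cb^2/2$, eq.(17) holds.

*An explicit choice for $c=1$.* Take $a_2=1$ and $b=5$. The expression under the square root in $F$ is $W(p)=1+2p+24p^2-2p^3+26p^4$, and

$$F(0.03)=1.9782\ldots,\qquad F(0.05)=1.9720\ldots,\qquad F(0.1)=1.9804\ldots.$$

Hence $F$ has a local minimum at some $p\in(0.03,0.1)$, with $\hat m_*<2$. On $[0,0.1]$ we have

$$W(p)-(0.9+2p+1.9p^2)^2=0.19-1.6p+16.58p^2-9.6p^3+22.39p^4>0,$$

so $\hat m_*>1.9$. Therefore $0.9<\hat d_0<1$ and $0.15<q<0.2$.

At $m=5$ we have $-0.11<a_0<0$, so $\hat F<-1.5+5.01<5$. At $m=10$ we have $a_0>7.4$, so

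$$\hat F\ge\frac{12.4-2.6q-5q^2}{1+q^2}>11.$$

There is a root $m_*\in(5,10)$, and eq.(17) holds because $1+1/p>11$. Also $2.5<d_0<5.11$. The six cosines are

$$\frac{d_0}{\sqrt{d_0^2+25}},\quad \frac{5p}{\sqrt{(d_0^2+25)(1+p^2)}},\quad \frac1{\sqrt{1+p^2}},\quad \frac{\hat d_0}{\sqrt{\hat d_0^2+1}},\quad \frac q{\sqrt{(\hat d_0^2+1)(1+q^2)}},\quad \frac1{\sqrt{1+q^2}}.$$

They exceed $0.44$, $0.02$, $0.99$, $0.6$, $0.1$ and $0.98$, respectively. $\square$

The next lemma turns this limiting cycle into an exact cycle of the algorithm.

**Lemma 3** Let $h$ be admissible, let $0<r\le r_0$, and let $\eta>0$ satisfy $\sqrt3\,\eta<\min(1,L-1)$. There are a symmetric $3\times3$ matrix $\bar A$ and a vector $\bar g$ such that $\|\bar A-I\|<\eta$, the eigenvalues of $\bar A$ are distinct, and $\bar g$ has a nonzero component along each eigenvector. The algorithm on a quadratic with Hessian $\bar A$, started with $g_0=\bar g$, has the following properties.

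(a) For $0\le k\le5$, the unit step satisfies eq.(4) and eq.(5) strictly, and the reverse of eq.(7) holds strictly. Also $\|H_k-I\|<\eta$ and $0<\|g_{k+1}\|<\eta\|g_k\|$.

(b) The left side of eq.(6) is positive for $k=0,1,3,4$. For $k=2,5$ it is negative and $0<\theta_k<\pi/2$.

(c) If $H_0=\mu^{-1}I$ is used with $\mu$ near $1$, then $H_6=\Phi(\mu)^{-1}I$, where $\Phi(1)=1$ and $|\Phi'(1)|\le\frac14$.

(d) For all $(A,g_0,\mu)$ near $(\bar A,\bar g,1)$, the vector $g_6$ is a multiple of $g_0$.

**Proof 3** Take $T$ from Lemma 2. Let $A=I+\varepsilon T$, $g_0=v_0$ and $\mu=1+\varepsilon m$, with $m$ near $m_*$ and $\varepsilon>0$ small. The pivots and vectors for $A$ are $\varepsilon d_j(m)$ and $\varepsilon u_{j+1}(m)$. Thus $B_k=I+\varepsilon C_k(m)$, where $C_k$ is smooth in $m$ and independent of $\varepsilon$.

We follow three unit steps using Lemma 1. For $k=0,1,2$, the gradient $g_k$ is parallel to $u_k(m)$, and $s_k$ is parallel to $(I+\varepsilon C_k)^{-1}u_k(m)$. The ratio $\|g_{k+1}\|/\|g_k\|$ is positive and $O(\varepsilon)$. For a unit step, eq.(4) and eq.(5) are equivalent to

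$$1-\delta_2\le\frac{s_k^TAs_k}{s_k^TB_ks_k}\le2(1-\delta_1).$$

Both inequalities hold strictly for small $\varepsilon$, since the quotient tends to one.

By eq.(15), the left side of eq.(6) is $\sigma_k^2(\varepsilon d_k(m)+O(\varepsilon^2))$, so its signs are $(+,+,-)$. The absolute cosine tested in eq.(7) tends to $|\cos\angle(u_k,u_{k+1})|$, which exceeds $r$. Since $H_k\to I$, eq.(8) does not hold. The first restart therefore occurs at $k=2$.

For a unit vector $s$ and $y=As$, write $M=M(s)$ and $S=S(s)$. Then

$$s^Ty=1+\varepsilon M,\qquad y^Ty=(1+\varepsilon M)^2+\varepsilon^2S^2,\qquad \sin\theta=\varepsilon S/\|y\|.$$

Hence eq.(11) becomes

$$\frac1\lambda=\Big(1+\varepsilon M+\frac{\varepsilon^2S^2}{1+\varepsilon M}\Big)\,h\Big(\frac{\varepsilon S}{\|y\|}\Big).$$

Near a vector with $S>0$, the function $(1/\lambda-1)/\varepsilon$ tends to $M+cS$ in the $C^1$ norm. We have $S(u_2)>0$ because $p>0$. Consequently $1/\lambda_2=1+\varepsilon\phi_\varepsilon(m)$, where $\phi_\varepsilon\to\phi$ in $C^1$ near $m_*$.

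The gradient $g_3$ is parallel to $v_2$. The same argument applies to the reversed basis, where $S(\hat u_2)>0$ because $q>0$. It gives the next three steps and a map $\hat\phi_\varepsilon\to\hat\phi$ in $C^1$ near $\hat m_*$.

The map $\hat\phi\circ\phi$ fixes $m_*$ and has derivative zero there. For small $\varepsilon$, the map $\hat\phi_\varepsilon\circ\phi_\varepsilon$ therefore sends a small closed interval about $m_*$ into itself, with derivative at most $\frac14$ in modulus. Let $m_\varepsilon$ be its fixed point.

Now divide $A$ and all the matrices $B_k$ by $1+\varepsilon m_\varepsilon$. This changes neither the iterates nor the outcomes of eq.(4)–eq.(7), and it makes $H_0=I$. For small $\varepsilon$, the resulting matrix $\bar A$ and $\bar g=v_0$ satisfy (a)–(c). The assertions about eigenvalues and eigenvectors hold for every tridiagonal symmetric matrix with nonzero off-diagonal entries.

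Finally, (a) and (b) persist for nearby data. Applying Lemma 1 to the Lanczos basis of such data, and then to its reverse, proves (d). $\square$

We can now prove the main result.

**Theorem 1** Let $n\ge3$ and $\kappa_0>1$. Consider the +MSR1 Algorithm with an admissible scale and $0<r\le r_0$, where $r_0$ depends only on $c$ and equals $0.02$ for the scale in eq.(9). There are a constant $\gamma>0$ and a nonempty open set $\mathcal U$ of symmetric positive definite $n\times n$ matrices, all with condition number below $\kappa_0$, for which the following holds.

Suppose that $f$ satisfies Assumptions (i) and (ii) and that $\nabla^2f(x_*)\in\mathcal U$. Then there are $R>0$ and a nonempty open cone $\mathcal C\subset\mathbb R^n\setminus\{0\}$ such that, whenever $\|x_0-x_*\|<R$ and $g_0\in\mathcal C$:

(a) every step is a unit step, $\|H_k-I\|\le\frac12$ for all $k$, and neither eq.(7) nor eq.(8) ever holds;

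(b) a restart occurs exactly when $k\equiv2\pmod3$;

(c) for every $k\ge0$,

$$\gamma\|x_k-x_*\|\le\|x_{k+1}-x_*\|\le\tfrac12\|x_k-x_*\|.\tag{18}$$

**Proof 4** Apply Lemma 3 with $\eta<1/16$ so small that $\sqrt n\,\eta<L-1$ and $(1+\eta)/(1-\eta)<\kappa_0$. If $\|H_k-I\|<\eta$, then eq.(8) fails in every orthonormal basis. The other operations of the algorithm are orthogonally invariant. We may therefore assume that $A=\nabla^2f(x_*)=\operatorname{diag}(\ell)$ with $\ell\in\mathbb R^n$.

Let $\bar\ell$ consist of the three eigenvalues of $\bar A$ followed by $n-3$ ones. Let $V$ be the span of the first three coordinate vectors. At the start of a block of six steps, write

$$g=t\,(z,1,\zeta),\quad z\in\mathbb R^2,\quad \zeta\in\mathbb R^{n-3},\qquad H=\mu^{-1}I.$$

Let $\bar z$ correspond to $\bar g$, and call $(\ell,z,\zeta,\mu)=(\bar\ell,\bar z,0,1)$ the *base point*. A superscript $+$ denotes the value after six steps.

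*The quadratic case.* When $\zeta=0$, the iteration stays in $V$ and coincides with the three-dimensional iteration. Properties (a) and (b) of Lemma 3 thus hold at the base point, and by continuity they hold near it. In such a neighborhood, $z^+,\zeta^+,\mu^+$ and $t^+/t$ are $C^1$ functions of $(\ell,z,\zeta,\mu)$ that do not depend on $t$.

By Lemma 3(d), $z^+=z$ and $\zeta^+=0$ whenever $\zeta=0$. If $\ell=\bar\ell$ and $\mu=1$, then $\zeta^+=0$ for *every* small $\zeta$. Indeed, in this case $g_1=(I-A)g_0$ and $s_0-H_0y_0=(I-A)s_0$ both lie in $V$, and all later steps stay in $V$. Hence $\partial\zeta^+/\partial\zeta=0$ at the base point. At that point we also have $\mu^+=1$, $|\partial\mu^+/\partial\mu|\le\frac14$ and $0<|t^+/t|<\eta^6$.

It follows that there are $\Delta>0$ and $C$ such that, if $\|\ell-\bar\ell\|$, $\|z-\bar z\|$, $\|\zeta\|$ and $|\mu-1|$ are all at most $\Delta$, then

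$$\begin{aligned}\|z^+-z\|&\le C\|\zeta\|+C_f|t|,\\ \|\zeta^+\|&\le\tfrac12\|\zeta\|+C_f|t|,\\ |\mu^+-1|&\le\tfrac12|\mu-1|+C\big(\|\ell-\bar\ell\|+\|z-\bar z\|+\|\zeta\|\big)+C_f|t|,\\ 0<|t^+|&\le\tfrac12|t|,\end{aligned}\tag{19}$$

with $C_f=0$. We choose $\Delta$ so small that the strict inequalities in Lemma 3(a),(b), and $|t^+/t|<\frac14$, hold with uniform margins on this compact set.

*The general case.* If the iterates are within $O(|t|)$ of $x_*$, then Assumption (ii) gives

$$y_k=As_k+O(t^2),\qquad f(x_{k+1})-f(x_k)=g_k^Ts_k+\tfrac12s_k^TAs_k+O(|t|^3).$$

The error bound for the trapezoidal rule gives $\psi_k=O(\|s_k\|^3)$, so also $\tilde y_k=As_k+O(t^2)$.

After all vectors are divided by $t$, each step is therefore the corresponding quadratic step with an $O(|t|)$ perturbation. Along the quadratic runs above, the denominators and the angles $\theta_2,\theta_5$ are bounded away from zero. All the operations are thus uniformly Lipschitz near those runs. By induction over the six steps, $g_k/t$ and $H_k$ differ from their quadratic counterparts by $O(|t|)$.

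For small $|t|$, the line search and the restart tests consequently have the same outcomes as before, and eq.(19) holds with a finite constant $C_f$. The constants $C$ and $\Delta$ do not depend on $f$.

*Iteration of the estimates.* Choose $\delta>0$ with $(6+20C+12C^2)\delta\le\Delta$. Let $\mathcal U$ be the set of symmetric matrices whose eigenvalues can be ordered so that $\|\ell-\bar\ell\|<\delta$. This set is open, and we decrease $\delta$ if necessary so that $\|A-I\|<\eta$ on it. Define $\mathcal C$ by the conditions $t\ne0$, $\|z-\bar z\|<\delta$ and $\|\zeta\|<\delta$. Choose $R$ so small that the preceding estimates apply and $C_f|t_0|<\delta$. Note that $\mu_0=1$.

Index the blocks by $j$. As long as eq.(19) applies, it gives

$$\sum_jC_f|t_j|\le2\delta,\qquad \sum_j\|\zeta_j\|\le6\delta,\qquad \|z_j-\bar z\|\le(3+6C)\delta,\qquad |\mu_j-1|\le(2+20C+12C^2)\delta.$$

None of these bounds exceeds $\Delta$. By induction, eq.(19) applies to every block, which proves (a) and (b).

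The ratios $\|g_{k+1}\|/\|g_k\|$ lie in an interval $[\gamma_0,\eta]$, where $\gamma_0>0$ is independent of $f$. Since $\|A-I\|<1/16$, we have $\frac12\|g_k\|\le\|x_k-x_*\|\le2\|g_k\|$ for small $R$. Thus eq.(18) holds with $\gamma=\gamma_0/4$. $\square$

**Corollary 1** For the runs in Theorem 1 and every $p\ge1$,

$$\liminf_{k\to\infty}\frac{\|x_{k+p}-x_*\|}{\|x_k-x_*\|}\ge\gamma^p>0,\qquad \liminf_{k\to\infty}\|x_k-x_*\|^{1/k}\ge\gamma.$$

The convergence is therefore not $p$-step superlinear for any $p$, and it is not R-superlinear. In particular, eq.(3) fails for every $p>n$.

**Proof 5** Iterate the first inequality in eq.(18). $\square$

**Remark 3** For quadratic $f$, these runs satisfy all the hypotheses of Theorem 1 of Modarres et al. (2010). They do not conflict with Khalfan et al. (1993), whose matrices are never restarted. On the three-dimensional quadratics, eq.(16) and its proof show that the update discarded at each restart is $B_3=A$. The sign test rejects the exact Hessian, one step before the method would have terminated.

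## 4. Two further results on quadratic functions

We now use the original scale in eq.(9). We first show that the sign test cannot produce the robust behavior of Theorem 1 on quadratics in the plane.

**Theorem 2** Let $n=2$. Suppose that all steps are unit steps and that restarts are triggered by eq.(6) alone. For almost every positive definite Hessian $A$ and starting point $x_0$, the method reaches the minimizer of the quadratic in finitely many steps. For each condition number $\kappa\in(1,2)$, there is nevertheless a quadratic and a starting point for which it restarts forever.

**Proof 6** Rotate the coordinates and rescale $f$ so that $A=\operatorname{diag}(1,\kappa)$ with $\kappa>1$. The initial matrix becomes $H_0=\mu^{-1}I$ with $\mu>0$. For a vector $v$, put $\tau(v)=\sqrt\kappa\,|v^{(2)}/v^{(1)}|$. By Fubini's theorem, it suffices to fix $\kappa$ and prove termination for almost every pair $(\tau(g_0),\mu)$.

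Put $E_k=A^{-1}-H_k$. The left side of eq.(6) is $y_k^TE_ky_k$, and the update is

$$E_{k+1}=E_k-\frac{E_ky_ky_k^TE_k}{y_k^TE_ky_k}.$$

Also $E_ky_k=-H_kg_{k+1}$. If $\mu\ge\kappa$, then $E_0$ is positive semidefinite. Each update preserves this property and lowers the rank, so the method terminates without a restart.

*The restart map.* Suppose that a restart uses a step $s$ with $\tau(s)=\xi$. By eq.(11), the new value $\mu^+$ satisfies

$$\mu^+-1=(\kappa-1)\frac{\xi^2+\omega}{1+\xi^2},\qquad \kappa-\mu^+=(\kappa-1)\frac{1-\omega}{1+\xi^2},\qquad \omega=\xi\sqrt{\frac{1+\kappa\xi^2}{\kappa+\xi^2}}.$$

Since $\omega<1$ exactly when $\xi<1$, the method terminates if $\xi\ge1$. For $1<\mu<\kappa$, use the variable $w=(\mu-1)/(\kappa-\mu)$. If $\xi<1$, then

$$w^+=G(\xi):=\frac{\xi^2+\omega}{1-\omega}.$$

We have

$$\frac{\xi\omega'}{\omega}=1+\frac{\kappa\xi^2}{1+\kappa\xi^2}-\frac{\xi^2}{\kappa+\xi^2}\ge1,$$

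and therefore

$$J(\xi):=\frac{\xi G'(\xi)}{G(\xi)}\ge\frac{2\xi^2+\omega}{\xi^2+\omega}+\frac\omega{1-\omega}=2+\frac{\omega}{\xi^2+\omega}\big(G(\xi)-1\big).\tag{20}$$

Thus $J>1$ always, and $J>2$ when $G>1$. In particular, $G$ is an increasing diffeomorphism from $(0,1)$ onto $(0,\infty)$.

Consider a cycle starting from the state $(\tau,w)$, where $\tau=\tau(g_0)$. The first denominator has the sign of $w-\tau^2$, and $\tau(g_1)=\tau/w$. If $w<\tau^2$, the restart is immediate.

If $w>\tau^2$, then $H_1-H_0$ is a positive multiple of $g_1g_1^T$. Hence $s_1$ is parallel to $g_1$, which is not parallel to $g_0$. The matrix $E_0$ is nonsingular and indefinite, so $E_1$ is negative semidefinite with kernel spanned by $y_0$. The second denominator is therefore negative. Moreover $g_2=(A-B_1)s_1$ is nonzero and orthogonal to $g_0$.

Apart from the curve $w=\tau^2$, a run can thus avoid termination only by remaining in the domain of the map

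$$\Psi(\tau,w)=\begin{cases}\big(\tau/w,\;G(\tau)\big)&\text{on }D_1=\{w<\tau^2<1\},\\ \big(\kappa/\tau,\;G(\tau/w)\big)&\text{on }D_2=\{w>\tau^2,\ w>\tau\}.\end{cases}$$

Let $\Sigma$ be the set of states on which $\Psi$ can be iterated forever. We show that $\Sigma$ has area zero in the coordinates $(\log\tau,\log w)$.

*The set $\Sigma$ is bounded in these coordinates.* On both branches $\tau^+>1/\tau$. Also, every state in the domain with $\tau>1$ has $w>1$.

Suppose that a state in $\Sigma$ has $\tau$ large. It lies in $D_2$, and $G(\xi)\sim\xi/\sqrt\kappa$ as $\xi\to0$. Hence $w^+<G(1/\tau)<\kappa/\tau=\tau^+$, so the next state must lie in $D_1$. The state after that has first coordinate greater than one and second coordinate $G(\kappa/\tau)<1$. This is impossible.

Thus $\tau\le K$ on $\Sigma$ for some $K>1$, and $\tau>1/\tau^+\ge1/K$. On $D_1$ we have $w=\tau/\tau^+$, and on $D_2$ we have $w>\tau$. Hence $w\ge K^{-2}$ on $\Sigma$. Finally $w<1$ on $D_1$, while on $D_2$ the inequality $G(\tau/w)=w^+\ge K^{-2}$ bounds $w$ from above.

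*The area of $\Sigma$ is zero.* Each branch of $\Psi$ is injective, and its Jacobian in logarithmic coordinates is $J(G^{-1}(w^+))$. A point of $\Sigma$ with a preimage in $D_1$ has $\tau^+>1$. It therefore has $w^+>1$, and the Jacobian there exceeds two by eq.(20). Every other point of $\Sigma$ has at most one preimage, with Jacobian greater than one.

So at every point of $\Sigma$, the sum $P$ of the reciprocal Jacobians over its preimages is less than one. Since $\Sigma=\Psi^{-1}(\Sigma)$, the change of variables formula gives $|\Sigma|=\int_\Sigma P$. As $|\Sigma|$ is finite, it is zero.

The states that eventually reach the curve $w=\tau^2$ also form a null set. If initially $\mu<1$, the first step causes a restart. Either the method then terminates, or the new state is $\big(\tau(\kappa-\mu)/(1-\mu),G(\tau)\big)$. This is a diffeomorphic image of $(\tau,\mu)$. The first assertion follows.

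For the second assertion, note that $\omega\ge\xi^2$ for $\xi<1$. If $1<\kappa<2$, then $G(\kappa^{-1/2})\ge2/(\kappa-1)>\kappa$. The decreasing function $w\mapsto G(\sqrt\kappa/w)$ therefore has a fixed point $w>\kappa$. The state $(\sqrt\kappa,w)$ lies in $D_2$ and is fixed by $\Psi$. $\square$

Test (6) is more cautious than positive definiteness requires, and the problems in Theorem 1 are well conditioned. Our last result addresses both points for exact line searches. Consider the following three rules for restarting at step $k$.

- (T1) Eq.(6) holds.
- (T2) The matrix given by eq.(10) is not positive definite.
- (T3) The matrix given by eq.(10) does not give a descent direction at $x_{k+1}$.

**Theorem 3** Suppose that the line searches are exact and that restarts are triggered by one of (T1)–(T3) alone. For every sufficiently large $\kappa$ there is a nonempty open set of pairs $(A,x_0)$, with $A$ a positive definite $4\times4$ matrix of condition number below $\kappa$, on which the following holds. On the quadratic with Hessian $A$, the method restarts at every third step, and

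$$f(x_{6j})-f(x_*)\ge\Big(1-\frac{22}\kappa\Big)^{4j}\big(f(x_0)-f(x_*)\big),\qquad j\ge0.\tag{21}$$

**Proof 7** Let $v_0,\dots,v_3$ be the coordinate vectors, and put

$$T=\begin{pmatrix}4&4&0&0\\4&9&5&0\\0&5&9&4\\0&0&4&4\end{pmatrix}.$$

This matrix is unchanged when the basis is reversed. Its eigenvalues are $0$, $8$ and $9\pm\sqrt{41}$. Take $A=(T+\eta I)/15$ with $\eta=15.5/\kappa$, and take $g_0$ parallel to $v_0$. The condition number of $A$ is below $\kappa$ when $\kappa$ is large. After rescaling, we may work with the Hessian $T+\eta I$ and $B_0=15I$.

We first evaluate the relevant quantities at $\eta=0$. For $\mu=15$, the first three pivots in eq.(13) are $11$, $50/11$ and $1/2$. The leading $3\times3$ block of $\mu I-T$ is therefore positive definite for all $\mu\ge15$. It follows that

$$d_0,d_1,d_2>0>d_3\qquad\text{for }15\le\mu<9+\sqrt{41}=15.403\ldots.\tag{22}$$

The pivots of $T$ itself are $(\pi_0,\dots,\pi_3)=(4,5,4,0)$. By eq.(16), the restriction of $B_k$ to $V_k$ is the leading block of $T$ with its last diagonal entry increased by $d_k$. Its pivots are $\pi_0,\dots,\pi_{k-1},\pi_k+d_k$. Under eq.(22), the matrices $B_0,B_1,B_2$ are thus positive definite, whereas

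$$\det B_3<0,\qquad v_3^TB_3^{-1}v_3=1/d_3<0.$$

For a given $\mu$ in this range, these strict inequalities persist under small perturbations of $T$ and $\mu$. For a positive definite perturbation, Lemma 1 then shows that none of the three rules applies at steps $0$ and $1$. All three apply at step $2$, and $g_3$ is parallel to $v_3$.

The direction of $s_2$ is determined by $s_2\in V_2$ and conjugacy to $V_1$, so it does not depend on $\mu$. At $\eta=0$ it is $s=(1,-1,1,0)^T$, with $Ts=(0,0,4,4)^T$. By eq.(11), the new value of $\mu$ is

$$8\big(1+\sqrt{5/6}\big)=15.302\ldots,$$

which lies inside the range in eq.(22). By symmetry, the next cycle runs through the reversed basis and produces the same value.

Only three configurations ever occur: the initial cycle, the reversed cycle, and the forward cycle with the new scale. Hence the pattern repeats forever for small $\eta>0$. It also repeats for all nearby pairs $(A,g_0)$, using their Lanczos bases. In each case $g_{6j+6}$ is a fixed multiple of $g_{6j}$.

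It remains to compute this multiple. Let $T_3$ be the leading $3\times3$ block of $T$. Since $x_3-x_0\in V_2$ and $g_3\perp V_2$, Cramer's rule gives

$$\frac{\|g_3\|}{\|g_0\|}=\frac{4\cdot5\cdot4}{\det(T_3+\eta I)}=\frac{80}{80+112\eta+22\eta^2+\eta^3}=1-\frac{21.7}\kappa+O(\kappa^{-2}).$$

The reversed cycle has the same ratio. For large $\kappa$ this ratio exceeds $1-22/\kappa$, and both ratios still exceed that bound for nearby pairs. Since $f(x_k)-f(x_*)=\frac12g_k^TA^{-1}g_k$, eq.(21) follows. $\square$

**Remark 4** The values $f(x_k)$ decrease. By eq.(21), reducing $f-f(x_*)$ by a small factor $\epsilon$ therefore takes at least a constant multiple of $\kappa\log(1/\epsilon)$ steps. This is the order of the classical bound for steepest descent, while conjugate gradients solve these problems in four steps. Exact steps satisfy eq.(4) and eq.(5), but they do not follow the rule of accepting the unit step first.

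## 5. Conclusion

The restarts of the +MSR1 Algorithm need not stop. For $r\le0.02$ and every $n\ge3$, they recur at every third step on open sets of well conditioned problems, and the convergence is then only linear. The same holds for every admissible scale when $r$ is small enough. Positive definiteness, bounded matrices and safeguarded denominators are therefore not sufficient for a superlinear rate when restarts are allowed.

With unit steps and the sign test alone, the restarts almost always stop on quadratics in the plane. With exact line searches they can persist in four dimensions, even if the method restarts only when descent is lost. We have not determined whether the sharper rules (T2) and (T3) can also fail on open sets when unit steps are tried first.
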